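# Two-sided Rényi-infinity sampling with $d^{2.5}$ queries in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fast Rényi-infinity samplers for convex bodies bound their output density only from above, may fail, and control their cost only in expectation. We give a sampler without these three limitations. Let $\mathcal K\subset\mathbb R^d$ contain the unit ball, and let its uniform distribution have second moment at most $R^2$ and covariance norm at most $\Lambda$, where $R,\Lambda\ge1$. The sampler makes $\widetilde O(d^2R\sqrt\Lambda)$ membership queries on *every* run, and its output density is within a factor $e^{\pm\varepsilon}$ of uniform on *all* of $\mathcal K$. This is $\widetilde O(d^{2.5})$ for near-isotropic bodies and $\widetilde O(d^3)$ for well-rounded ones. The same bound holds for general log-concave densities, including those with unbounded support.

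The algorithm uses no annealing and no warm start. Its analysis rests on a log-Sobolev inequality that every log-concave measure satisfies for functions constant along rays, and on a step-size schedule under which an inexact proximal sampler is accurate even on exponentially rare events.

## 1 Introduction

Sampling from the uniform distribution $\pi$ on a convex body $\mathcal K\subset\mathbb R^d$, given a membership oracle, has been a central algorithmic problem since [DFK91]. Most guarantees for it are in total variation. Kook and Zhang [KZ25] obtained one in the much stronger divergence
$$\mathcal R_\infty(\nu\,\|\,\pi)=\operatorname{ess\,sup}\log\frac{d\nu}{d\pi}.$$
On a well-rounded body, their algorithm succeeds with probability $1-\eta$ and uses $\widetilde O(d^3)$ queries in expectation.

A main motivation for $\mathcal R_\infty$ is pure differential privacy. Privacy compares two output laws in both directions, so what it calls for is the two-sided distance
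$$\mathcal R^\pm_\infty(\nu,\pi):=\max\{\mathcal R_\infty(\nu\,\|\,\pi),\ \mathcal R_\infty(\pi\,\|\,\nu)\}.$$
Failures and long running times can also reveal information about the input [AR23]. This suggests the following question.

> *Can a sampler be accurate in $\mathcal R_\infty^\pm$, never fail, and obey a deterministic query bound, all without polynomial overhead?*

There are two obstacles. Both arise because $\mathcal R^\pm_\infty$ is sensitive to events of probability $e^{-d}$.

**Truncation.** The analysis of [KZ25] uses the log-Sobolev constant of $\pi$, which is controlled through the diameter of $\mathcal K$. The diameter can be far larger than a typical norm $R$, so the algorithm first cuts $\mathcal K$ down to a ball of radius $\widetilde O(R)$. As Kook and Zhang point out, the output density then vanishes on part of $\mathcal K$. Truncation is not merely a convenience: an isotropic simplex has log-Sobolev constant of order $d$, against $\widetilde O(\sqrt d)$ after truncation.

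**Question 1.** *Can a Markov chain mix as fast on the whole body as on its truncation?*

**Rare failures.** Conditioning on success reweights the trajectories of a sampler. This raises the output density by at most a factor $1/(1-\eta)$, but it could empty a region of measure below $\eta$. The usual remedy is to make all error probabilities $e^{-\widetilde\Theta(d)}$ and then smooth the output [MV22]. Since the known bounds are multiplicative in $\log(1/\eta)$, this costs at least a further factor of $d$.

**Question 2.** *Can accuracy on events of probability $e^{-k}$ be obtained at a cost that is additive in $k$?*

### 1.1 Contributions

We answer all three questions affirmatively.

**Result 1: Two-sided sampling on a fixed budget.**

**Theorem A** (informal version of Theorem 12 and Corollary 13). *Let $B_1(0)\subseteq\mathcal K$, $\mathbb E_\pi|X|^2\le R^2$ and $\|\operatorname{Cov}\pi\|\le\Lambda$, with $R,\Lambda\ge1$. There is an algorithm that on every run makes*
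$$O\Big(d^2R\sqrt\Lambda\,\log^5\frac{dR}{\varepsilon}\Big)$$
*membership queries and returns a point, whose law $\nu$ satisfies $\mathcal R_\infty^\pm(\nu,\pi)\le\varepsilon$. The same holds for log-concave densities given by an evaluation oracle. For the truncated Gaussian $\mathcal N(0,\sigma^2I_d)|_{\mathcal K}$ with $\sigma\ge1$, the bound is $\widetilde O(d^2\sigma^2)$.*

For well-rounded bodies ($R^2\lesssim d$), this removes all three limitations of [KZ25] at the same $\widetilde O(d^3)$ cost. For near-isotropic targets (also $\Lambda\lesssim1$), the cost drops to $\widetilde O(d^{2.5})$. That improves the cubic $\mathcal R_\infty$ bounds of [KZ25, KV25a] and matches the cold-start complexity of [KV26a].

In particular, suppose an $\varepsilon_0$-private mechanism has output laws satisfying these hypotheses. It can then be implemented with $(\varepsilon_0+2\varepsilon)$-privacy and, after padding, a query count independent of the data. We also show that a fixed budget must grow with $1/\varepsilon$ (Proposition 14).

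**Result 2: A log-Sobolev inequality without a diameter.** Call a function *conic* if it is constant along rays from the origin.

**Theorem B** (informal version of Theorem 4). *Every log-concave $\pi$ with $\mathbb E_\pi|X|^2\le R^2$ satisfies a log-Sobolev inequality on conic functions, with constant $R\sqrt{C_{\mathsf{PI}}(\pi)}+C_{\mathsf{PI}}(\pi)$.*

This applies even when $\pi$ has exponential tails, and hence no ordinary log-Sobolev inequality.

### 1.2 Techniques and challenges

**Sampling a direction.** Given the direction $X/|X|$, sampling $|X|$ is a one-dimensional problem. For uniform $\pi$, the direction has the same law as under $\mu\propto e^{-V}$, where $V$ is $d$ times the gauge of $\mathcal K$. For other targets we use the gauge of Ball's body. In both cases $V$ is convex and $d$-Lipschitz on $\mathbb R^d$. A proximal step of variance $\widetilde\Theta(d^{-2})$ can therefore be approximated cheaply from any point, and no warm start is needed.

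**Radial resampling.** After every $\widetilde O(d)$ proximal steps, we redraw the radius from its conditional law. In $L^2(\mu)$ this is the projection onto conic functions, so Theorem B applies. The projection can increase gradients. We show that the increase is paid for by the $L^2$ norm that the projection removes.

**Decreasing step sizes.** An approximate step errs on an event of inverse polynomial probability. Conditioned on a future event of probability $e^{-k}$, that error might become likely. However, if the remaining steps have total variance $k$ times that of the current one, then the probability of the future event varies slowly on the scale of the current step. The conditioning is then harmless. Halving the step size every $k$ steps maintains this property. After $O(\log k)$ halvings, the steps are small enough that their error probability is itself below $e^{-k}$.

### 1.3 Related work

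**Constrained samplers.** The proximal sampler is due to [LST21]. It was analyzed through functional inequalities in [CCSW22] and adapted to convex bodies in [KVZ24]. For near-isotropic targets, annealing brought the cold-start complexity from $d^3$ [CV18] to $d^{2.75}$ [KV25b, KV25c] and then to $d^{2.5}$ [KV26a]. Accelerated sampling from a warm start appears in [LPST26].

**Pointwise guarantees.** Two-sided samplers of higher polynomial cost were given in [HT10, BST14, MV22], and our final smoothing step follows [MV22]. Kook and Zhang estimate $\widetilde O(d^5)$ queries for [MV22] combined with [CV18]. Recent analyses of Hit-and-Run [Zha26, KV26b] offer a better input to that approach. Still, a relaxation time of $d^2\Lambda$ only yields $d^3\Lambda$ steps at accuracy $e^{-d}$. This is $d^3$ in the near-isotropic case and up to $d^4$ in the well-rounded case.

**Functional inequalities.** The closest predecessor of Theorem B is $C_{\mathsf{LSI}}\lesssim \operatorname{diam}\cdot\sqrt{C_{\mathsf{PI}}}$ [KV25b], which refines [LV24]; see also [Bob99]. Our proof uses the Prékopa–Leindler argument of Bobkov and Ledoux [BL00]. Lemma 6 is a discrete form of the reverse local inequalities in [BGL14]. A forward local inequality for the proximal sampler appears in [PS25].

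**Algorithmic ingredients.** Gauge potentials go back to [AK91, LS93], and radial moves to [LS00, RR02]. Rejection sampling against an independent Gaussian reference point comes from [GLL22, FYC23]. The lifting of general log-concave densities is from [KV25a].

### 1.4 Organization

After the preliminaries in §2, we prove Theorem B in §3. We analyze the ideal chain in §4 and its implementation in §5. The main theorem and the lower bound are in §6.

## 2 Preliminaries

### 2.1 Notation

Throughout, $d\ge3$ and $|\cdot|$ is the Euclidean norm. The uniform probability measure on the sphere $\mathbb S^{d-1}$ is $\omega_0$, and $G$ denotes a $\mathrm{Gamma}(d,1)$ variable. We write $a=e^{\pm\delta}b$ for $e^{-\delta}b\le a\le e^\delta b$. The symbols $O$ and $\lesssim$ hide universal constants, and $\widetilde O$ also hides logarithmic factors. Products of Markov kernels are written in the order in which the steps are taken.

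### 2.2 Basic notions

**Definition 1** (Standard target). Fix $\kappa=22$. A *standard target* is a probability density $\pi\propto f=e^{-\varphi}\mathbf 1_{\mathcal K}$. Here $\varphi:\mathbb R^d\to\mathbb R$ is a known convex function, and $\mathcal K$ is a closed convex set, possibly unbounded, given by a membership oracle. For a known $R\ge1$ we require
$$f\ge1\text{ on }B_1(0),\qquad f\le e^{\kappa d}\text{ on }\mathbb R^d,\qquad \mathbb E_\pi|X|^2\le R^2.$$

Uniform sampling is the case $\varphi=0$. We count only oracle queries. Real arithmetic, standard random variables, and one-dimensional integrals involving $\varphi$ are taken to be exact.

For $\theta\in\mathbb S^{d-1}$ and $x\neq 0$, define
$$m_\theta(r)=d\int_0^re^{-\varphi(t\theta)}t^{d-1}dt,\qquad \rho(\theta)^d=d\int_0^\infty f(t\theta)\,t^{d-1}dt,\qquad V(x)=\frac{d\,|x|}{\rho(x/|x|)}.$$
Set $V(0)=0$ and $\mu\propto e^{-V}$. The function $m_\theta$ is continuous, strictly increasing, and computable without queries. Let $\omega$ be the probability measure on the sphere with density $w=d\omega/d\omega_0\propto\rho^d$. By polar coordinates, if $\theta\sim\omega$ then
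$$m_\theta^{-1}(M)\,\theta\sim\pi\quad\text{for }M\mid\theta\sim\mathrm{Unif}(0,\rho(\theta)^d),\tag{2.1}$$
$$G\rho(\theta)\,\theta/d\sim\mu\quad\text{for }G\text{ independent of }\theta.\tag{2.2}$$
In (2.2), the value of $V$ at the sampled point is $G$.

### 2.3 Functional inequalities

The constants $C_{\mathsf{PI}}(\pi)$ and $C_{\mathsf{LSI}}(\pi)$ are the smallest for which
$$\operatorname{Var}_\pi g\le C_{\mathsf{PI}}(\pi)\,\mathbb E_\pi|\nabla g|^2,\qquad \operatorname{Ent}_\pi(g^2)\le2C_{\mathsf{LSI}}(\pi)\,\mathbb E_\pi|\nabla g|^2$$
hold for all locally Lipschitz $g$. Here $\operatorname{Ent}(g)=\mathbb E[g\log g]-\mathbb Eg\log\mathbb Eg$.

**Definition 2.** Let $\mathcal C$ be the class of conic functions whose restriction to $\mathbb S^{d-1}$ is Lipschitz. Let $C_{\mathsf{cone}}(\pi)$ be the best constant in the log-Sobolev inequality restricted to $\mathcal C$.

For log-concave $\pi$, both inequalities above extend to $\mathcal C$. Indeed, the density is bounded, so a linear cutoff on $B_r(0)$ changes the Dirichlet energy of $g\in\mathcal C$ by at most a multiple of $r^{d-2}$. In particular, $C_{\mathsf{cone}}\le C_{\mathsf{LSI}}$.

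**Lemma 3** (Known facts). *Let $\pi$ be a log-concave probability density.*

1. [Kla23] *$C_{\mathsf{PI}}(\pi)\lesssim\|\operatorname{Cov}\pi\|\log d$.*
2. [BGL14] *If $\pi\propto e^{-W(x)-|x-y|^2/2h}$ with $W$ convex, possibly infinite, then $C_{\mathsf{LSI}}(\pi)\le h$. Consequently, every $L$-Lipschitz $F$ satisfies $\mathbb Ee^{F-\mathbb EF}\le e^{hL^2/2}$ and $\mathbb P(F-\mathbb EF>t)\le e^{-t^2/(2hL^2)}$.*
3. (Rothaus; see [BGL14]) *$\operatorname{Ent}(g^2)\le\operatorname{Ent}((g-\mathbb Eg)^2)+2\operatorname{Var}g$.*
4. (Prékopa–Leindler) *Let $t\in(0,1)$. If $c((1-t)x+ty)\ge(1-t)a(x)+tb(y)$ for all $x,y$, then $\mathbb E_\pi e^c\ge(\mathbb E_\pi e^a)^{1-t}(\mathbb E_\pi e^b)^t$.*
5. ([Bal88]; [BGVV14, §2.5]) *If $f$ is log-concave and integrable with $f(0)>0$, then $\{x:d\int_0^\infty f(tx)t^{d-1}dt\ge1\}$ is convex.*

The logarithm in part 1 has since been removed (see [BKL26]), but we do not need this.

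## 3 A log-Sobolev inequality for conic functions

**Theorem 4.** *Let $\pi$ be a log-concave density with $\mathbb E_\pi|X|^2\le R^2$. Every $g\in\mathcal C$ satisfies*
$$\operatorname{Ent}_\pi(g^2)\le2R\,(\mathbb E_\pi g^2)^{1/2}(\mathbb E_\pi|\nabla g|^2)^{1/2}.\tag{3.1}$$
*Consequently, $C_{\mathsf{cone}}(\pi)\le R\sqrt{C_{\mathsf{PI}}(\pi)}+C_{\mathsf{PI}}(\pi)$.*

*Proof.* Take $\psi\in\mathcal C$ with $\mathbb E_\pi e^\psi=1$, and set $\psi(0)=\min\psi$. For $\lambda>0$ and $t\in(0,1)$, let
$$\psi_t(z)=\sup_y\{\psi(z-ty)-t\lambda|y|^2\}.$$
Since $\psi((1-t)x)=\psi(x)$, we have $\psi_t((1-t)x+ty)\ge\psi(x)-t\lambda|y|^2$. The penalty involves $|y|$ rather than $|x-y|$, which is why no diameter will appear. By Prékopa–Leindler and Jensen's inequality,
$$\log\mathbb E_\pi e^{\psi_t}\ge(1-t)\log\mathbb E_\pi e^{\psi/(1-t)}-t\lambda R^2=t\big(\operatorname{Ent}_\pi(e^\psi)-\lambda R^2\big)+o(t).$$

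We now differentiate the left side. If $\psi$ is $L$-Lipschitz on the sphere, then $\psi(z')-\psi(z)\le2L|z'-z|/|z|$ for all $z\ne0$ and all $z'$. Hence the supremum may be restricted to $|y|\le2L/(\lambda|z|)$, and
$$0\le\psi_t(z)-\psi(z)\le\frac{tL^2}{\lambda|z|^2}.$$
Wherever $\psi$ is differentiable, it follows that $(\psi_t-\psi)/t\to|\nabla\psi|^2/(4\lambda)$. Moreover $\psi_t\le\max\psi$, and $|z|^{-2}$ is $\pi$-integrable because $d\ge3$. Dominated convergence gives
$$\operatorname{Ent}_\pi(e^\psi)\le\lambda R^2+\frac1{4\lambda}\mathbb E_\pi\big[e^\psi|\nabla\psi|^2\big].$$
Optimizing over $\lambda$ and taking $e^\psi\propto g^2$ proves (3.1) for positive $g$. For general $g$, apply this to $\sqrt{g^2+\eta}$ and let $\eta\downarrow0$.

Finally, apply (3.1) to $g-\mathbb E_\pi g$. Rothaus' lemma and the Poincaré inequality then give the bound on $C_{\mathsf{cone}}$. ∎

We next transfer this inequality from $\pi$ to $\mu$.

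**Lemma 5.** *Let $\pi$ be a standard target and put $D=8e^\kappa dR$. Then $V$ is convex and $d$-Lipschitz, and $1\le\rho\le D$. Moreover, every $g\in\mathcal C$ satisfies*
$$\operatorname{Ent}_\mu(g^2)\le2e^{2\kappa}C_{\mathsf{cone}}(\pi)\,\mathbb E_\mu|\nabla g|^2.$$

*Proof.* The set in Lemma 3(5) is $\mathcal K_f=\{V\le d\}$. Since $V$ is positively homogeneous, it is convex and subadditive. The assumption $f\ge1$ on $B_1(0)$ gives $\rho\ge1$, and so $V(x)-V(y)\le V(x-y)\le d|x-y|$.

Generate $X\sim\pi$ by (2.1), and set $X'=M^{1/d}\theta$. Then $X'$ is uniform on $\mathcal K_f$. Since $M=m_\theta(|X|)\le e^{\kappa d}|X|^d$, we have $|X'|\le e^\kappa|X|$.

By Markov's inequality, $E=\mathcal K_f\cap B_{2e^\kappa R}(0)$ holds at least $3/4$ of the volume of $\mathcal K_f$. For $x\in\mathcal K_f$ and $t=1/(2d)$, the subset $(1-t)E+tx$ of $\mathcal K_f$ holds at least $3/8$ of the volume, so it meets $E$. This forces $t|x|\le4e^\kappa R$. Thus $\rho\le D$.

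For the last claim, a conic function has the same law under $\pi$ and $\mu$, and $|\nabla g(x)|=|\nabla g(x/|x|)|/|x|$. It therefore suffices to note that
$$\mathbb E_\pi\big[|X|^{-2}\mid\theta\big]\le\frac{e^{2\kappa}d}{(d-2)\rho^2}\le\frac{e^{2\kappa}d^2}{(d-1)(d-2)\rho^2}=e^{2\kappa}\,\mathbb E_\mu\big[|X|^{-2}\mid\theta\big].\qquad∎$$

## 4 The proximal sampler with radial resampling

In this section, norms and inner products are those of $L^2(\mu)$. Define the forward and backward *half-steps* of variance $h$ by
$$\mathsf F_h(x,\cdot)=\mathcal N(x,hI_d),\qquad \mathsf B_h(y,dx)\propto e^{-V(x)-|x-y|^2/2h}\,dx.$$
The proximal step $\mathsf P_h=\mathsf F_h\mathsf B_h$ is reversible for $\mu$. The *radial step* $\mathsf H$ sends $x\ne0$ to $Gx/V(x)$. By (2.2), it acts on $L^2(\mu)$ as the orthogonal projection onto conic functions.

Given $h>0$ and positive integers $k,J$, one *round* of the ideal chain is
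$$\mathsf T=\mathsf H\mathsf Q,\qquad\text{where}\quad \mathsf Q=\mathsf P_h^k\,\mathsf P_{h/2}^k\cdots\mathsf P_{h/2^J}^k.$$
On conic functions its adjoint is $\mathsf T^*=\mathsf H\mathsf Q^*$, where $\mathsf Q^*$ consists of the same proximal steps in reverse order.

### 4.1 Gradient estimates

**Lemma 6.** *Let $\mathsf S$ be a product of half-steps whose variances sum to $b$. If $g$ is bounded and measurable, then $\mathsf Sg$ is smooth and*
$$b\,|\nabla\mathsf Sg|^2\le\mathsf S(g^2)-(\mathsf Sg)^2.\tag{4.1}$$
*If $e^{-k}\le g\le1$, then also*
$$|\nabla\log\mathsf Sg|^2\le2k/b.\tag{4.2}$$

*Proof.* Write $I(g)=|\nabla g|^2/g$ and $\operatorname{Ent}_{\mathsf S}g=\mathsf S(g\log g)-\mathsf Sg\log\mathsf Sg$. We claim that, for $g$ bounded above and away from zero,
$$\tfrac b2\,I(\mathsf Sg)\le\operatorname{Ent}_{\mathsf S}g.\tag{4.3}$$

First let $\mathsf S$ be a single half-step of variance $h$. Put $p=\mathsf S(y,\cdot)$ and $p_g\propto gp$. Differentiating under the integral shows that $\mathsf Sg$ is smooth, with
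$$\nabla\log\mathsf Sg(y)=v/h,\qquad v=\mathbb E_{p_g}X-\mathbb E_pX.$$
Lemma 3(2) and the variational formula for entropy give $\langle a,v\rangle\le\mathsf{KL}(p_g\|p)+h|a|^2/2$ for every $a\in\mathbb R^d$. Taking $a=v/h$ yields (4.3).

For smooth $g$, the log-Sobolev inequality of $p$ also gives $\operatorname{Ent}_{\mathsf S}g\le\frac h2\mathsf S(I(g))$. Hence a half-step satisfies $I(\mathsf Sg)\le\mathsf S(I(g))$.

Now suppose $\mathsf S'$ satisfies (4.3) with constant $b'$, and let $\mathsf S$ be a half-step of variance $h$. Then
$$\operatorname{Ent}_{\mathsf S\mathsf S'}g=\mathsf S(\operatorname{Ent}_{\mathsf S'}g)+\operatorname{Ent}_{\mathsf S}(\mathsf S'g)\ge\tfrac{b'}2\mathsf S(I(\mathsf S'g))+\tfrac h2I(\mathsf S\mathsf S'g)\ge\tfrac{b'+h}2I(\mathsf S\mathsf S'g).$$
This proves (4.3) by induction.

Applying (4.3) to $1+\eta g$ and letting $\eta\to0$ gives (4.1). If $e^{-k}\le g\le1$, then $\operatorname{Ent}_{\mathsf S}g\le k\,\mathsf Sg$, which gives (4.2). ∎

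**Lemma 7.** *If $u$ is bounded and smooth with bounded gradient, then $\mathsf Hu\in\mathcal C$ and*
$$\|\nabla\mathsf Hu\|^2\le12\|\nabla u\|^2+9d\,\|u-\mathsf Hu\|^2.$$

*Proof.* On the sphere, $V$ is Lipschitz and at least $d/D$. So $\mathsf Hu(x)=\mathbb E\,u(Gx/V(x))$ belongs to $\mathcal C$. Write
$$\mathsf Hu(x)=\frac{V(x)^d}{(d-1)!}\int_0^\infty u(tx)\,t^{d-1}e^{-tV(x)}dt.$$
Put $Z=Gx/V(x)$. Wherever $V$ is differentiable,
$$\nabla\mathsf Hu(x)=\frac1{V(x)}\Big(\mathbb E[G\,\nabla u(Z)]-\operatorname{Cov}(G,u(Z))\,\nabla V(x)\Big).$$
We have $\mathbb EG^2=d(d+1)$, $\operatorname{Var}G=d$ and $|\nabla V|\le d$. By Cauchy–Schwarz,
$$|\nabla\mathsf Hu|^2\le\frac2{V^2}\Big(d(d+1)\,\mathsf H(|\nabla u|^2)+d^3\,\mathsf H\big((u-\mathsf Hu)^2\big)\Big).$$
The expression in large parentheses is conic, and hence independent of $V$ under $\mu$. Integrate, using $\mathbb E_\mu V^{-2}=1/((d-1)(d-2))$ and $d\ge3$. ∎

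### 4.2 Mixing analysis

**Proposition 8.** *Let $A\ge C_{\mathsf{cone}}(\pi)$, $\xi\in(0,1)$ and $2kh\ge1/d$. Set*
$$\beta=24e^{2\kappa}dA,\qquad N=2\big\lceil(\beta+k+1)\log(k/\xi)\big\rceil.$$
*If $g_0,g_1$ are conic functions with values in $[0,e^k]$ and $\mu$-mean one, then $|\langle g_0,\mathsf T^Ng_1\rangle-1|\le2\xi$.*

*Proof.* Let $g$ be any such function. Put $u=\mathsf Qg$ and $g'=\mathsf Hu=\mathsf Tg$. The half-steps of $\mathsf Q$ have total variance at least $2kh\ge1/d$, so integrating (4.1) gives
$$\|\nabla u\|^2\le d\,(\|g\|^2-\|u\|^2).$$
Since $\mathsf H$ is an orthogonal projection, $\|u-\mathsf Hu\|^2=\|u\|^2-\|g'\|^2$. Lemma 7 therefore yields $\|\nabla g'\|^2\le12d\,(\|g\|^2-\|g'\|^2)$. By Lemma 5,
$$\operatorname{Ent}_\mu(g'^2)\le\beta\,(\|g\|^2-\|g'\|^2).$$

Since $g'$ has mean one, Jensen's inequality under the measure proportional to $g'^2\mu$ gives $\operatorname{Ent}_\mu(g'^2)\ge\|g'\|^2\log\|g'\|^2$. Write $r=\log\|g\|^2$ and $r'=\log\|g'\|^2$, both of which lie in $[0,k]$. We obtain
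$$r-r'\ge\log\Big(1+\frac{r'}\beta\Big)\ge\frac{r'}{\beta+k},\qquad\text{so}\qquad r'\le\Big(1-\frac1{\beta+k+1}\Big)r.$$
After $N/2$ rounds, $\|\mathsf T^{N/2}g-1\|^2\le e^\xi-1\le2\xi$. The same argument applies to $\mathsf T^*$. The claim follows from Cauchy–Schwarz and
$$\langle g_0,\mathsf T^Ng_1\rangle-1=\big\langle(\mathsf T^*)^{N/2}g_0-1,\ \mathsf T^{N/2}g_1-1\big\rangle.\qquad∎$$

## 5 An implementation that preserves rare events

Fix $\delta\in(0,1)$, and set
$$s=5+\log\frac1\delta,\qquad h=\frac1{8d^2s},\qquad k=\lceil4ds\rceil,\qquad J=\Big\lceil\log_2\Big(1+\frac ks\Big)\Big\rceil.\tag{5.1}$$
Then $2kh\ge1/d$, as Proposition 8 requires. Let $\mathcal F_k$ be the class of measurable functions with values in $[e^{-k},1]$. Every Markov kernel preserves this class.

### 5.1 Subroutines

**Searching a ray.** Let $\mathsf{Test}(\theta,M)$ be true if $M<m_\theta(\infty)$ and $m_\theta^{-1}(M)\theta\in\mathcal K$. It costs at most one query. It is true for $M<\rho(\theta)^d$ and false for $M>\rho(\theta)^d$.

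For $\tau\in(0,1)$, let $\mathsf{Ray}(\theta,\tau)$ be bisection on $\log M\in[0,d\log D]$ using this test. With at most $\lceil\log_2(\tau^{-1}d\log D)\rceil$ queries, it deterministically returns
$$M_-\le\rho(\theta)^d\le M_+\le e^\tau M_-.$$
Put $\hat\rho_\tau(\theta)=M_-^{1/d}$. Then $1\le\rho/\hat\rho_\tau\le e^{\tau/d}\le1+2\tau/d$.

**The potential.** Let $\hat V(x)=d|x|/\hat\rho_\tau(x/|x|)$ with $\tau=\delta/(4+4|x|)$. Since $V(x)\le d|x|$, we have $0\le\hat V-V\le\delta/2$.

**The radial step $\hat{\mathsf H}$.** From a point with direction $\theta$, move to $G\hat\rho_\tau(\theta)\theta/d$, where $\tau=\delta/(4k)$.

**The backward step.** For a variance $t\le h$, we use the following procedure.

> **Algorithm 1: Backward step $\hat{\mathsf B}_t$ from $y$**
>
> 1. Draw $X,X'\sim\mathcal N(y,tI_d)$ independently.
> 2. With probability $\min\{1,e^{\hat V(X')-\hat V(X)-1}\}$, return $X$. Otherwise go to line 1.

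By symmetry, $\hat V(X')\ge\hat V(X)$ with probability at least $1/2$. So for every $y$, each trial succeeds with probability at least $1/(2e)\ge1/6$.

### 5.2 Per-step guarantees

**Lemma 9.** *We have $\hat{\mathsf B}_tg=e^{\pm3\delta}\,\mathsf B_tg$ at every point in each of the following cases:*

* *(a) $g>0$, $\log g$ is $\sqrt{2/t}$-Lipschitz, and $t\le1/(8d^2s)$;*
* *(b) $g\in\mathcal F_k$ and $t\le1/(8d^2(s+k))$.*

*Proof.* Put $\Delta=V(X')-V(X)$, $\hat\Delta=\hat V(X')-\hat V(X)$ and $Y=g(X)e^\Delta$. Since $X$ and $X'$ are independent,
$$\mathsf B_tg(y)=\frac{\mathbb EY}{\mathbb Ee^\Delta},\qquad \hat{\mathsf B}_tg(y)=\frac{\mathbb E[g(X)\min(e,e^{\hat\Delta})]}{\mathbb E\min(e,e^{\hat\Delta})}.$$
As a function of $(X,X')$, $\Delta$ is centered and $\sqrt2d$-Lipschitz. By Lemma 3(2), $\mathbb P(\Delta>1)^{1/2}\le e^{-1/(8d^2t)}$. This is at most $e^{-5}\delta$ in case (a), and at most $e^{-k-5}\delta$ in case (b).

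Lemma 3(2) and Jensen's inequality also give $(\mathbb Ee^{2F})^{1/2}\le e^{tL^2}\,\mathbb Ee^F$ for every $L$-Lipschitz function $F$ of $(X,X')$.

* In case (a), take $F=\log Y$. Here $tL^2\le2(1+d\sqrt t)^2\le4$, so $(\mathbb EY^2)^{1/2}\le e^4\,\mathbb EY$.
* In case (b), take $F=\Delta$. Since $e^{-k}e^\Delta\le Y\le e^\Delta$, we get $(\mathbb EY^2)^{1/2}\le e^{k+1}\,\mathbb EY$.

In both cases, Cauchy–Schwarz gives $\mathbb E[Y\mathbf 1_{\Delta>1}]\le\frac\delta2\mathbb EY$. Together with $|\hat\Delta-\Delta|\le\delta$, this yields
$$e^{-2\delta}\,\mathbb EY\le\mathbb E[g(X)\min(e,e^{\hat\Delta})]\le e^\delta\,\mathbb EY.$$
Divide by the same estimate for $g=1$. ∎

**Lemma 10.** *For $g\in\mathcal F_k$, we have $\hat{\mathsf H}g=e^{\pm\delta}\,\mathsf Hg$ at every $x\ne0$.*

*Proof.* Let $a=\rho/\hat\rho_\tau$. The implemented step replaces $G$ by $G/a$. The density of $G/a$ relative to that of $G$ is $v\mapsto a^de^{-(a-1)v}$. This is at most $e^\tau$, which gives the upper bound.

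Let $\mathbb E_g$ denote expectation after reweighting the law of $G$ by $g(Gx/V(x))$. The reweighted law has relative density at most $e^k$, so
$$\mathbb E_gG\le2\log\mathbb E_ge^{G/2}\le2(k+d\log2)\le4k.$$
Since $a-1\le\tau$, Jensen's inequality gives $\hat{\mathsf H}g/\mathsf Hg\ge\mathbb E_ge^{-\tau G}\ge e^{-4k\tau}=e^{-\delta}$. ∎

### 5.3 Guarantees for a whole run

Let $\hat{\mathsf T}$ be the round $\mathsf T$ with its radial and backward steps replaced by their implementations. A run of $N$ rounds contains
$$n=N\big(k(J+1)+1\big)$$
such steps.

**Proposition 11.** *For every $g\in\mathcal F_k$, we have $\hat{\mathsf T}^Ng=e^{\pm3n\delta}\,\mathsf T^Ng$ at every $x\ne0$.*

*Proof.* Write $\mathsf T^N=\mathsf S_1\cdots\mathsf S_m$ as a product of radial steps and half-steps. Put $g_i=\mathsf S_{i+1}\cdots\mathsf S_mg\in\mathcal F_k$. Markov kernels preserve pointwise inequalities, and the forward steps are exact. By backward induction, it suffices to show $\hat{\mathsf S}_ig_i=e^{\pm3\delta}\,\mathsf S_ig_i$ for each of the $n$ inexact steps.

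For a radial step, this is Lemma 10. For a backward step of variance $h/2^J$, it is Lemma 9(b), by the choice of $J$.

Any other backward step has variance $t=h/2^j$ with $j<J$. The rest of its round consists of half-steps and includes $k$ proximal steps of variance $t/2$. These half-steps have total variance at least $kt$. By (4.2), $\log g_i$ is $\sqrt{2/t}$-Lipschitz, and Lemma 9(a) applies. ∎

## 6 Two-sided sampling on a fixed budget

### 6.1 The algorithm and its guarantee

> **Algorithm 2: Radial proximal sampler**
>
> **Input:** a standard target, parameters $h,k,J,N,\delta,\xi,\alpha$, and a query budget $q$.
>
> 1. Draw $\theta\sim\omega_0$.
> 2. Repeat $N$ times. If a query beyond the first $q$ is requested, go directly to line 3 with the current $\theta$.
>    * Draw $x\sim\hat{\mathsf H}(\theta,\cdot)$.
>    * For $j=0,\dots,J$, set $t=h/2^j$ and repeat $k$ times: draw $y\sim\mathcal N(x,tI_d)$, then $x\sim\hat{\mathsf B}_t(y,\cdot)$.
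>    * Set $\theta\leftarrow x/|x|$.
> 3. Replace $\theta$ by a uniform point of the cap $S_\theta=\{\theta'\in\mathbb S^{d-1}:|\theta'-\theta|\le\alpha\}$.
> 4. Compute $(M_-,M_+)=\mathsf{Ray}(\theta,\xi)$ and draw $M\sim\mathrm{Unif}(0,M_+)$. If $\mathsf{Test}(\theta,M)$ is false, redraw $M\sim\mathrm{Unif}(0,M_-)$.
>
> **Output:** $m_\theta^{-1}(M)\,\theta$.

**Theorem 12.** *Let $\pi$ be a standard target, let $A\ge\max\{1,C_{\mathsf{cone}}(\pi)\}$ be known, and let $\varepsilon\in(0,1)$. Put $\ell=\log(dRA/\varepsilon)$. With the parameters of §6.2, Algorithm 2 makes $O(d^2(A+\ell)\ell^4)$ queries on every run, and its output law $\nu$ satisfies $\mathcal R^\pm_\infty(\nu,\pi)\le\varepsilon$.*

**Corollary 13.** *Accuracy $\mathcal R_\infty^\pm\le\varepsilon$ is achievable with the following deterministic query bounds. In parts 1 and 2, assume $\mathbb E_\pi|X|^2\le R^2$ and $\|\operatorname{Cov}\pi\|\le\Lambda$ for known $R,\Lambda\ge1$.*

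1. *If $\pi$ is uniform on a convex body $\mathcal K\supseteq B_1(0)$, then $O(d^2R\sqrt\Lambda\log^5(dR/\varepsilon))$ membership queries suffice.*
2. *Let $\pi\propto e^{-U}$, where $U:\mathbb R^d\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, and $U\le\min U+10d$ on $B_1(0)$. Then the same number of evaluations of $U$ suffices.*
3. *If $\pi=\mathcal N(0,\sigma^2I_d)|_{\mathcal K}$ with $\mathcal K\supseteq B_1(0)$ closed and convex and $\sigma^2\ge1/d$, then $\widetilde O(d^2(1+\sigma^2))$ membership queries suffice.*

### 6.2 Proof details

*Proof of Theorem 12.*

**Parameters.** Set $\xi=\varepsilon/100$, $\alpha=\xi/(dD)$ and $\delta=e^{-C\ell}$. Choose $h,k,J$ by (5.1), and $N$ by Proposition 8. For a sufficiently large universal constant $C$,
$$3n\delta\le\xi\qquad\text{and}\qquad e^{-k}\le\xi\Big(\frac\alpha{3D}\Big)^d.\tag{6.1}$$
The first inequality holds because $n\lesssim C^3d^2(A+\ell)\ell^3$, while $\delta$ decays exponentially in $C\ell$. The second holds because $k\ge4Cd\ell$ and $\log(3D/(\alpha\xi))\lesssim\ell$. Fix such a $C$. Set $q=\lceil C'n\ell\rceil$ for a second universal constant $C'$.

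**Query complexity.** Line 2 uses at most $q$ queries, and line 4 uses $O(\ell)$. The total is $O(d^2(A+\ell)\ell^4)$ on every run.

**Effect of the budget.** Consider line 2 run without a budget. We show that it uses more than $q$ queries with probability at most $2e^{-k}$.

Each trial of Algorithm 1 succeeds with conditional probability at least $1/6$, and at most $n$ successes are needed. By a Chernoff bound, more than $12n$ trials occur with probability at most $e^{-n/4}\le e^{-k}$.

Next consider the $N$ Gamma variables and the first $25n$ standard Gaussian vectors drawn. Each exceeds $1/\delta$ in norm with probability at most $2^de^{-1/(2\delta)}$. Since $1/\delta\ge300n$, a union bound shows that any of them does so with probability at most $e^{-k}$.

Outside these two events, there are $O(n)$ calls to $\mathsf{Ray}$, and all points at which $\hat V$ is evaluated have norm at most $(D+2n)/\delta=e^{O(\ell)}$. Each call then costs $O(\ell)$ queries, so the budget suffices when $C'$ is large enough.

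**Probabilities of caps.** Let $S$ be a cap of radius $\alpha$, identified with the cone over it. The sphere is covered by at most $(3/\alpha)^d$ such caps, and $w\ge D^{-d}$ by Lemma 5. Thus (6.1) gives
$$e^{-k}\le\xi\,\omega(S)\qquad\text{and}\qquad 1/w\le e^k.$$
Let $p$, $\hat p$ and $\bar p$ be the probabilities that the direction after line 2 lies in $S$, for the ideal chain, the implementation without a budget, and Algorithm 2, respectively.

Proposition 8, applied with $g_0=1/w$ and $g_1=\mathbf 1_S/\omega(S)$, gives
$$|p-\omega(S)|\le2\xi\,\omega(S).$$
Proposition 11, applied to $g=\max(\mathbf 1_S,e^{-k})$, gives
$$e^{-\xi}p-e^{-k}\le\hat p\le e^\xi(p+e^{-k}).$$
The preceding step gives $|\bar p-\hat p|\le2e^{-k}$. Since $\xi\le1/100$, these estimates combine to
$$\bar p=e^{\pm7\xi}\,\omega(S).\tag{6.2}$$

**Density of the direction.** The relation $\theta'\in S_\theta$ is symmetric. Hence the direction after line 3 has density $\bar p(S_\theta)/\omega_0(S_\theta)$ at $\theta$, with respect to $\omega_0$.

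On the sphere, $1/\rho=V/d$ is $1$-Lipschitz and at least $1/D$. So $\log w$ is $dD$-Lipschitz, and
$$\omega(S_\theta)=e^{\pm\xi}\,w(\theta)\,\omega_0(S_\theta).$$
By (6.2), the density of the direction is $e^{\pm8\xi}w(\theta)$ at every $\theta$.

**Density of the radius.** Given $\theta$, the variable $M$ from line 4 is supported on $(0,\rho^d)$. Its density there is at least $1/M_+$, and at most
$$\frac1{M_+}+\Big(1-\frac{M_-}{M_+}\Big)\frac1{M_-}=\frac1{M_-}.$$
This density is therefore $e^{\pm\xi}\rho^{-d}$. Comparing with (2.1), we conclude that $\nu(E)=e^{\pm9\xi}\pi(E)$ for every Borel set $E$. ∎

*Proof of Corollary 13.* In parts 1 and 2 we may assume $\Lambda\le R^2$.

For part 1, take $\varphi=0$. Theorem 4 and Lemma 3(1) allow $A=O(R\sqrt\Lambda\log d)$.

For part 2, we use the lifting of [KV25a]. In $\mathbb R^{d+1}$, take
$$\mathcal K=\{(x,t):U(x)-U(0)\le d(t+11)\},\qquad\varphi(x,t)=d(t-1).$$
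Once $U(0)$ is known, a membership query costs one evaluation. The $x$-marginal of $e^{-\varphi}\mathbf 1_{\mathcal K}$ is proportional to $e^{-U}$. The unit ball lies in $\mathcal K$, and $\varphi\le0$ on it. The minimum $t_0$ of $t$ on $\mathcal K$ lies in $[-21,-11]$, so $\varphi\ge-22d$ on $\mathcal K$.

The variable $v=t-t_0$ has density proportional to $e^{-dv}\operatorname{vol}\{U\le\min U+dv\}$. By convexity, this volume divided by $v^d$ is non-increasing. Thus $v$ is stochastically dominated by $\mathrm{Gamma}(d+1,1)/d$, and $\mathbb Et^2\lesssim1$.

The lifted law is therefore a standard target, with second moment $O(R^2)$ and covariance norm $O(\Lambda)$. Apply Theorems 4 and 12 to it and discard $t$. Two-sided bounds pass to marginals.

For part 3, take $\varphi(x)=(|x|^2-1)/(2\sigma^2)$. Along each ray, restricting to $\mathcal K$ only shortens the Gaussian radius, so we may take $R^2=d\sigma^2$. Finally, $C_{\mathsf{cone}}\le C_{\mathsf{LSI}}\le\sigma^2$ by Lemma 3(2). ∎

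### 6.3 The budget must depend on the accuracy

Rejection sampling is exact and has finite expected cost on a bounded body. Under a deterministic bound, exact sampling is impossible.

**Proposition 14.** *Suppose an algorithm always makes at most $q$ membership queries and has total variation error at most $\varepsilon$ on every convex body with $B_1(0)\subseteq\mathcal K\subseteq[-2,2]^d$. Then $\varepsilon>0$, and $q\gtrsim\log(1/\varepsilon)/\log\log(1/\varepsilon)$ for small $\varepsilon$.*

*Proof.* Let $m=\max(q+1,3)$, and inscribe a regular $m$-gon in the disk of radius $2$. For $z\in\{0,1\}^m$, add to the polygon the circular segments $i$ with $z_i=1$. Let $\mathcal K_z$ be the product of the resulting set with $[-1,1]^{d-2}$. Each $\mathcal K_z$ is an admissible convex body.

A membership query depends on at most one bit of $z$. Hence the probability $p(z)$ that the output lies in $\mathcal K_0$ is a polynomial in $z$ of degree at most $q<m$. In particular, $\sum_z(-1)^{\|z\|_1}p(z)=0$.

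The correct probability is $1/(1+a\|z\|_1)$, where $a=\Theta(m^{-3})$ is the area of one segment divided by that of the polygon. Since $1+am\le3$,
$$2^m\varepsilon\ge\sum_{j=0}^m\binom mj\frac{(-1)^j}{1+aj}=\frac{m!\,a^m}{\prod_{j=1}^m(1+aj)}\ge\Big(\frac a3\Big)^m.$$
Thus $\varepsilon\ge m^{-O(m)}$. ∎

## 7 Conclusion

The proximal sampler, combined with radial resampling and decreasing step sizes, gives two-sided pointwise guarantees for log-concave targets within a fixed budget of $\widetilde O(d^2R\sqrt\Lambda)$ queries. Two questions remain.

* We treat $R$ and $\Lambda$ as promises about the input. A randomized rounding step could spoil the guarantee through its own rare failures. What is the best deterministic budget for a body in arbitrary position?
* Proposition 14 separates deterministic from expected budgets in their dependence on $\varepsilon$. We do not know whether they also differ in their dependence on $d$, or whether the exponent $2.5$ can be lowered for deterministic budgets.
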